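\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand\V[1]{\mathbf{#1}}
\newcommand\B[1]{\boldsymbol{#1}}
\newcommand\set[1]{\mathcal{#1}}
\newcommand\E{\mathbb{E}}
\newcommand\T{\mathrm{T}}
\newcommand\RB{R_{\mathrm{Bayes}}}
\newcommand\RP{R_\Phi^{\V{a},\V{b}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{Polynomial-time supervised classification via\\ few rounds of expectation estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear probabilistic classifiers (LPCs) see the data only through expectation estimates of a generating function. A good generating function can be built from earlier estimates, but for linear problems with margin $\gamma$ the known polynomial-time techniques need about $\gamma^{-2/3}$ successive rounds of estimates, or more. This paper shows that the exponent can be made arbitrarily small. For $d$ features, any fixed accuracy, and any integer $k$, we give a technique that uses $\gamma^{-3/k}$ rounds up to logarithmic factors, with time and sample size $(d/\gamma)^{O(k)}$. No assumption is made on the distribution of the features beyond boundedness. The minimax risk of the resulting LPC approaches the Bayes risk whenever the mean label is a monotone $(1/\gamma)$-Lipschitz function of a linear score, and is essentially at most the noise bound under Massart noise with margin $\gamma$. The same exponent holds for the rounds of locally private protocols and for parallel time with polynomially many processors.
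\end{abstract}

\section{Introduction}

Many classification techniques access the training data only through averages. The linear probabilistic classifiers (LPCs) of Mazuelas, Zanoni, and P\'erez \cite{MZP} take this to the extreme. They estimate the expectation of one vector function, called the generating function, and then minimize the worst-case 0-1 risk over all classification rules. The difficulty of learning is thereby moved to the design of the generating function, which should have few components and a minimax risk close to the Bayes risk. In \cite{MZP} it is the joint table of the label and a few classifiers trained by other means, and the size of this table is exponential in the number of classifiers.

It is natural to ask whether expectation estimates are enough to design the generating function as well, and how many successive rounds of them this takes. Rounds are the part of learning that cannot be parallelized: each one is a pass over the data, or an exchange with the users who hold it \cite{STU}. For linear problems with margin $\gamma$, Dagan and Feldman \cite{DF} proved that a single round requires exponential resources, and left open whether a small number of rounds suffices. Perceptron, boosting, and Isotron-type techniques use about $\gamma^{-2}$ iterations \cite{BFKV,SF,KS}, and accelerated gradient techniques use about $\gamma^{-1}$ \cite{LS}. The smallest exponent we know of with polynomial resources is $2/3$. It comes from the accelerated second-order method for logistic regression in \cite{Car}, whose gradients and Hessians are expectations. All these techniques search for the weights of a linear score.

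\medskip
\noindent\textbf{Main contributions}

This paper shows that every positive exponent is achievable with polynomial resources. The technique takes advantage of the freedom that LPCs leave to the classification rule: it never looks for the weights. It refines a partition of the features using polynomials of degree $2k$, and the unknown score appears only in the analysis. Larger $k$ gives fewer rounds at the price of a larger polynomial.

The results are the following, and each is compared with earlier work after its statement.
\begin{itemize}
\item A technique that obtains a generating function with nearly optimal minimax risk in about $\gamma^{-3/k}$ rounds (Theorem~\ref{th1} and Propositions~\ref{prop-split} and~\ref{prop-multi} in Section~\ref{sec-2}).
\item Finite-sample bounds for the resulting LPC, also when each example is revealed only through one private bit (Theorem~\ref{th2} in Section~\ref{sec-3}).
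\item A parallel implementation with polynomially many processors and time about $\gamma^{-3/k}$ (Theorem~\ref{th3} in Section~\ref{sec-4}).
\end{itemize}

\emph{Notation:} we write sets in calligraphic letters and vectors and matrices in bold letters. The indicator of $\set{A}$ is $1_{\set{A}}$, and $\E_p$ and $\Var_p$ are expectation and variance under $p$. For a symmetric matrix $\V{B}$, $\|\V{B}\|$ is its operator norm, $|\V{B}|=(\V{B}^2)^{1/2}$, and $\|\V{B}\|_q=(\tr|\V{B}|^q)^{1/q}$. The symbol $\preceq$ is the componentwise order for vectors and the semidefinite order for matrices, and $\otimes$ is the Kronecker product. We set $\sign(0)=1$. The letter $C$ denotes an absolute constant that may change between statements.

\section{Generating functions from rounds of expectation estimates}\label{sec-2}

This section states the problem and the main result, and then describes the technique. As in \cite{MZP}, the feature set $\set{X}$ is finite, and its size appears in none of the bounds. Labels are in $\set{Y}=\{-1,1\}$ except in Proposition~\ref{prop-multi}. Examples follow a distribution $p^*$ with mean label $\mu(x)=\E_{p^*}\{y\mid x\}$. The error probability of a possibly randomized rule $h$ under $p$ is $\ell(h,p)$. Its risk is $R(h)=\ell(h,p^*)$, and the smallest risk is $\RB$.

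A generating function $\Phi:\set{X}\times\set{Y}\to[-1,1]^m$ and vectors $\V{a}\preceq\V{b}$ determine an uncertainty set and a minimax risk
$$\set{U}_\Phi^{\V{a},\V{b}}=\{p:\ \V{a}\preceq\E_p\{\Phi\}\preceq\V{b}\},\qquad \RP=\min_h\max_{p\in\set{U}_\Phi^{\V{a},\V{b}}}\ell(h,p).$$
The LPC $h^{\V{a},\V{b}}$ attains this minimum and is obtained by linear optimization \cite[Theorem~1]{MZP}.

In a \emph{round} with tolerance $\tau$, the learner chooses a generating function $\Phi$ and receives an arbitrary vector $\widehat{\V{e}}$ with $\|\widehat{\V{e}}-\E_{p^*}\{\Phi\}\|_\infty\leq\tau$. The choice may depend on all earlier rounds. Thus a round is a batch of statistical queries \cite{Kea}. The output is the LPC for the last generating function, with $\V{a}=\widehat{\V{e}}-\tau\V{1}$ and $\V{b}=\widehat{\V{e}}+\tau\V{1}$.

The learner is given a map $\Psi:\set{X}\to[-1,1]^d$. A \emph{score} is a function $u=\V{w}^\T\Psi$ with $\|\V{w}\|_2\leq1$ and $|u|\leq 1$ almost surely. This includes the Euclidean case, where $\|\Psi\|_2\leq1$, and weighted votes of $d$ classifiers, where $\|\V{w}\|_1\leq1$. We consider two models, in which $u$, $\sigma$, and $\eta$ are unknown.
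\begin{itemize}
\item[(M)] \emph{Monotone link.} Almost surely $\mu=\sigma(u)$, for a score $u$ and a nondecreasing $(1/\gamma)$-Lipschitz function $\sigma:[-1,1]\to[-1,1]$.
\item[(B)] \emph{Bounded (Massart) noise.} Almost surely $|u|\geq\gamma$ and $\mu\sign(u)\geq1-2\eta$, for a score $u$ and some $\eta\in[0,1/2)$.
\end{itemize}
Both models contain the problems that are separable with margin $\gamma$. Model (M) also contains their versions with uniformly flipped labels, and logistic and probit regression with weights of size $O(1/\gamma)$.

\begin{theorem}\label{th1}
Let $d,k\geq1$ be integers, $\gamma,\varepsilon\in(0,1]$, and $D=2d/(\gamma\varepsilon)$. There is a deterministic technique that uses at most
\begin{align}\label{rounds}T=\gamma^{-3/k}\left(\frac{2k\log_2D}{\varepsilon}\right)^{C}\end{align}
rounds, each with at most $D^{Ck}$ components and with tolerance $\tau\geq D^{-Ck}$. For every $p^*$ its output satisfies $R(h^{\V{a},\V{b}})\leq\RP$. In addition,
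\begin{itemize}
\item[i)] if $p^*$ satisfies (M), then $\RP\leq\RB+\varepsilon$;
\item[ii)] if $p^*$ satisfies (B), then $\RP\leq\eta+\varepsilon$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{proof-th1}.\end{proof}

For fixed $k$ all resources are polynomial, including the running time (Section~\ref{sec-4}). Hence, for fixed $\varepsilon$ and $d$ polynomial in $1/\gamma$, there is no $c>0$ such that all polynomial techniques need $\gamma^{-c}$ rounds. In this sense the question in \cite{DF} has a positive answer for linear classification. Some adaptivity is indispensable, since one round requires the number of components or the inverse tolerance to be $\exp(\gamma^{-\Omega(1)})$ \cite{DF}.

The accuracies in i) and ii) were known to be attainable in polynomial time when rounds are not restricted \cite{Kal,KS,DGT}. The lower bounds of order $\gamma^{-2}$ for parallel boosting \cite{LS,KL,LWY} concern techniques that call an arbitrary weak learner as a black box. They do not apply here because the technique uses products of the components of $\Psi$.

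The technique has two levels. The inner level splits one cell of a partition, and the outer level repeats splits and merges. Their parameters are
\begin{gather}
\alpha=\frac{\varepsilon}{6},\quad \beta=\frac{\alpha^2}{64},\quad\kappa=\beta^2\gamma,\quad\lambda=\frac{\kappa^{2k}}{2},\quad N=(d+1)^k,\quad q=2\left\lceil\frac{\log_2N}{2}\right\rceil,\nonumber\\
\frac1\xi=\left\lceil\frac{12q}{\beta\kappa^{1/(2k)}}\right\rceil,\quad S=\frac{18}{\xi^2},\quad E=\left\lfloor k\log_2\frac1\kappa\right\rfloor+1,\quad\theta=\frac{2SE}{\beta},\label{param}\\
\zeta=\frac{\xi^2}{32\theta},\quad K=\left\lceil\frac{4}{\sqrt{\alpha\zeta}}\right\rceil.\nonumber
\end{gather}

The inner level works with a distribution $p$, which will be $p^*$ conditioned on a cell. Let $c=\E_p\{y\}$, and let $F(x)=(1,\Psi(x))^{\otimes k}\in[-1,1]^N$ list the monomials of degree at most $k$. For $\set{A}\subseteq\set{X}$ define
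$$\V{Q}(\set{A})=\E_p\{1_{\set{A}}FF^\T\},\qquad\V{M}(\set{A})=\E_p\{1_{\set{A}}(y-c)FF^\T\}.$$
Algorithm~\ref{alg1} uses symmetric estimates $\widehat{\V{Q}}$ and $\widehat{\V{M}}$ of these matrices, and each estimate takes one round. At every step it forms a polynomial $g$ and discards the few features where $|g|$ is large. It stops if $g$ is still correlated with the label on the features that remain.

\begin{algorithm}[t]
\caption{Splitting a cell}\label{alg1}
\begin{algorithmic}[1]
\State $\set{A}\gets\set{X}$
\For{$E$ epochs}
\State $\V{G}\gets\widehat{\V{Q}}(\set{A})+\lambda\V{I}$, \quad $\B{\Sigma}\gets\V{0}$
\For{$S$ steps}
\State $\V{Z}\gets(\V{G}^{-1}\B{\Sigma})^{q-1}\V{G}^{-1}$, \quad $g\gets F^\T\V{Z}F$
\State $\set{A}\gets\{x\in\set{A}:\ |g(x)|\leq\theta\}$
\If{$\tr(\V{Z}\widehat{\V{M}}(\set{A}))>\xi$}
\State \Return $\bar g$, the function $1_{\set{A}}g$ rounded toward zero to multiples of $\xi/4$
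\EndIf
\State $\B{\Sigma}\gets\B{\Sigma}+\frac{\xi}{36q}\widehat{\V{M}}(\set{A})$
\EndFor
\EndFor
\State \Return no function
\end{algorithmic}
\end{algorithm}

We call $p$ \emph{splittable} if there is a function $v=\V{z}^\T(1,\Psi)$, with $\|\V{z}\|_2\leq1$ and $|v|\leq1$ almost surely, such that
\begin{align}\label{splittable}\E_p\{1_{\set{A}}|v|\}\geq\kappa\qquad\text{and}\qquad\E_p\{1_{\set{A}}(y-c)v^i\}\geq\beta\,\E_p\{1_{\set{A}}|v|^i\}\end{align}
for every $\set{A}\subseteq\set{X}$ with $p(\set{A})\geq1-\beta$ and every odd $i\geq1$. Lemma~\ref{lemma-models} shows that, in both models, a cell is splittable unless a constant prediction is already good enough on it.

\begin{proposition}\label{prop-split}
Suppose that all entries of the estimates in Algorithm~\ref{alg1} have error at most $\lambda\xi/(8N)$.
\begin{itemize}
\item[i)] Any returned function $\bar g$ takes at most $8\theta/\xi+1$ values and satisfies $\Var_p(\E_p\{y\mid\bar g\})\geq\zeta$.
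\item[ii)] If $p$ is splittable, a function is returned.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix~\ref{proof-split}.\end{proof}

Part ii) is where rounds are saved. Let $\omega_i=\E_p\{1_{\set{A}}|v|^i\}$. An epoch that returns nothing makes the label almost uncorrelated, on average over its steps, with every product of two polynomials of degree at most $k$. By \eqref{splittable}, the normalized correlation of the label with $v^j\cdot v^{j+1}$ is initially at least $\beta\omega_{2j+1}/\sqrt{\omega_{2j}\omega_{2j+2}}$. For a single $j$ this can be as small as about $\sqrt\gamma$. However, moments are log-convex, so the geometric mean over $j<k$ is at least about $\gamma^{1/(2k)}$. An epoch of about $\gamma^{-1/k}$ steps can therefore return nothing only if the discarded features carry a large part of the odd moments of $v$. This can happen only logarithmically many times.

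Discarding the outliers of a polynomial is the filtering technique used in \cite{DKS}. Steering a filter by a matrix potential, so that many directions are treated at once, is due to Dong, Hopkins, and Li \cite{DHL}. What we add is its use on the label-weighted moment matrix, and the analysis through the moments of the unknown score.

The outer level is the split-and-merge boosting of Mansour and McAllester \cite{MM}, which Kalai \cite{Kal} applied to monotone links. It starts from the partition $\{\set{X}\}$ and repeats the following \emph{stage}.
\begin{enumerate}
\item Estimate the probability and the mean label of each cell. Call a cell heavy if its estimated probability is at least $\alpha/K$.
\item Run Algorithm~\ref{alg1} simultaneously on all heavy cells. Call a cell active if a function is returned for it.
\item If the estimated probabilities of the active cells sum to less than $\alpha$, stop.
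\item Divide each active cell into pieces according to the values of its function, and regard every other cell as one piece. Estimate the mean label of each piece. Cut $[-1,1]$ into $K$ intervals of equal length, and merge into one cell the pieces whose estimates lie in the same interval.
\end{enumerate}
After stopping, let $f(x)$ be the estimated mean label of the cell of $x$, and let $h_1=\sign f$. The last round uses the generating function proposed in \cite{MZP} for the single classifier $h_1$, namely
\begin{align}\label{table}\Phi(x,y)=\big(1_{\{y=i,\ h_1(x)=j\}}\big)_{i,j\in\set{Y}}.\end{align}

More than two labels can be handled through pairwise comparisons. The next result covers multinomial logistic models and linear multiclass problems with a margin.

\begin{proposition}\label{prop-multi}
Let $\set{Y}$ be finite. Suppose that, for every pair of labels $\{i,j\}$ with positive probability, the distribution $p^*$ conditioned on $y\in\{i,j\}$ satisfies (M). Then an LPC with $R(h^{\V{a},\V{b}})\leq\RP\leq\RB+\varepsilon$ is obtained with the resources of Theorem~\ref{th1} for accuracy $\varepsilon/|\set{Y}|^2$.
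\end{proposition}
\begin{proof}See Appendix~\ref{proof-multi}.\end{proof}

\section{Generalization bounds}\label{sec-3}

We now obtain the estimates from independent examples of $p^*$. We also consider examples held by users who do not reveal them. A user's randomized message is $\nu$-private if changing the example changes the probability of each message by a factor of at most $e^\nu$.

\begin{theorem}\label{th2}
Let $\delta\in(0,1)$ and $\nu\in(0,1]$. With probability at least $1-\delta$, the conclusions of Theorem~\ref{th1} hold in each of the following cases.
\begin{itemize}
\item[i)] There are $n\geq D^{Ck}\log(2/\delta)$ examples, and each round averages its generating function over a separate batch of them.
\item[ii)] There are $n\geq\nu^{-2}D^{Ck}\log(2/\delta)$ users, and each sends a single $\nu$-private bit in one of at most $T$ rounds of interaction.
\end{itemize}
\end{theorem}
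\begin{proof}See Appendix~\ref{proof-th2}.\end{proof}

Theorem~2 in \cite{MZP} compares the risk with the best minimax risk allowed by a given generating function. Theorem~\ref{th2} includes the cost of finding that function, and under (M) it compares with the Bayes risk. The inequality $R(h^{\V{a},\V{b}})\leq\RP$ requires neither model, so the reported bound remains valid when the models are wrong. Part ii) uses the standard simulation of statistical queries by locally private protocols \cite{KLNRS}, the setting in which the question about rounds was raised \cite{STU,DF}.

\section{Efficient implementation and choice of degree}\label{sec-4}

The computation between rounds is dominated by inverting and multiplying matrices of order $N$. It contains no iterative optimization, so the parallel time is essentially the number of rounds.

\begin{theorem}\label{th3}
Suppose that $1/\gamma$ and $1/\varepsilon$ are integers and that the components of $\Psi(x)$ are given as $b$-bit binary fractions. Let $n=\lceil D^{Ck}\log(2/\delta)\rceil$ be the sample size in Theorem~\ref{th2}~i). Then learning, and computing the label probabilities that the LPC assigns to a new feature, take parallel time $T(\log(nb))^{O(1)}$ with $(nb)^{O(1)}$ processors performing bit operations.
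\end{theorem}
\begin{proof}See Appendix~\ref{proof-th3}.\end{proof}

Long and Servedio \cite{LS} asked whether halfspaces with margin $\gamma$ can be learned to constant accuracy in time polylogarithmic in $d/\gamma$ with polynomially many processors, and achieved time about $\gamma^{-1}$. For any $c>0$, the choice $k=\lceil3/c\rceil$ gives time $\gamma^{-c}$ up to logarithmic factors, still with polynomially many processors. The choice $k=\lceil\log_2(2/\gamma)\rceil$ gives polylogarithmic time with quasi-polynomially many processors.

We do not know whether polylogarithmic time and polynomial resources can be had together, and we prove no lower bound matching \eqref{rounds}. The constants and the power of $1/\varepsilon$ in \eqref{param} are large and have not been optimized. The results concern what is achievable in principle, and we make no claim about practical performance.

\section{Conclusion}

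Expectation estimates suffice to design a nearly optimal generating function for the usual linear models of classification. With polynomial time and sample size, the number of rounds can be any positive power of $1/\gamma$, up to logarithmic factors. The same holds for the interaction in locally private learning and for parallel time. The saving comes from using the linear score only as evidence that a partition can be improved, which is possible because the classification rule is unconstrained.

\section{Appendices}

\subsection{Auxiliary lemmas}

Lemmas~\ref{lemma-moments} and~\ref{lemma-trace} are used for Proposition~\ref{prop-split}, and Lemmas~\ref{lemma-ratio} and~\ref{lemma-models} for Theorem~\ref{th1}.

\begin{lemma}\label{lemma-moments}
Let $|v|\leq1$ almost surely and $\omega_i=\E_p\{1_{\set{A}}|v|^i\}$, with $\omega_0=p(\set{A})$. If $\omega_1\geq\kappa$, then $\omega_i\geq\kappa^{\max(i,1)}$ for all $i\geq0$, and
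$$\prod_{j=0}^{k-1}\sqrt{\omega_{2j}\,\omega_{2j+2}}\leq\kappa^{-1/2}\prod_{j=0}^{k-1}\omega_{2j+1}.$$
\end{lemma}
\begin{proof}
We have $\omega_0\geq\omega_1$, and Jensen's inequality gives $\omega_i\geq\omega_1^i$ for $i\geq1$. By the Cauchy--Schwarz inequality $\omega_{i+1}^2\leq\omega_i\omega_{i+2}$, so the ratios $\rho_i=\omega_{i+1}/\omega_i$ are nondecreasing. They also satisfy $\rho_0\geq\kappa$ and $\rho_i\leq1$. Hence
$$\prod_{j=0}^{k-1}\frac{\omega_{2j}\,\omega_{2j+2}}{\omega_{2j+1}^2}=\prod_{j=0}^{k-1}\frac{\rho_{2j+1}}{\rho_{2j}}\leq\prod_{i=0}^{2k-2}\frac{\rho_{i+1}}{\rho_i}=\frac{\rho_{2k-1}}{\rho_0}\leq\frac1\kappa,$$
and the result follows by taking square roots.
\end{proof}

\begin{lemma}\label{lemma-trace}
Let $q\geq\log_2N$ be a positive even integer. Let $\V{B}$ and $\V{H}$ be symmetric $N\times N$ matrices with $\tr\V{B}^q\leq1$ and $\|\V{H}\|\leq1/(2q)$. Then $\tr|\V{B}|^{q-1}\leq2$ and
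$$\tr(\V{B}+\V{H})^q\leq\tr\V{B}^q+q\tr(\V{B}^{q-1}\V{H})+4q^2\|\V{H}\|^2.$$
\end{lemma}
\begin{proof}
H\"older's inequality gives $\tr|\V{B}|^{q-1}\leq N^{1/q}\|\V{B}\|_q^{q-1}\leq2$. Also $\|\V{H}\|_q\leq N^{1/q}\|\V{H}\|\leq2\|\V{H}\|$. Expand $(\V{B}+\V{H})^q$ into products of $q$ factors. The products with at most one factor $\V{H}$ give the first two terms. By H\"older's inequality for Schatten norms, a product with $i$ factors $\V{H}$ has trace at most $\|\V{B}\|_q^{q-i}\|\V{H}\|_q^i\leq(2\|\V{H}\|)^i$. With $t=2q\|\V{H}\|\leq1$, the remaining products contribute at most $\sum_{i\geq2}t^i/i!\leq t^2$.
\end{proof}

\begin{lemma}\label{lemma-ratio}
Let $\set{C}$ be an event with probability $\pi>0$, and let $|\varphi|\leq1$. Let $\widehat\pi$ and $\widehat e$ be within $\tau$ of $\pi$ and $\E\{1_{\set{C}}\varphi\}$. Estimate $\E\{\varphi\mid\set{C}\}$ by $\widehat e/\widehat\pi$ clipped to $[-1,1]$, or by $0$ if $\widehat\pi\leq0$. Then the error is at most $4\tau/\pi$.
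\end{lemma}
\begin{proof}
The error is at most $2$, which settles the case $\pi\leq2\tau$. Otherwise $\widehat\pi\geq\pi/2$. With $t=\E\{\varphi\mid\set{C}\}$, the error is then at most $|\widehat e-t\widehat\pi|/\widehat\pi\leq2\tau/\widehat\pi\leq4\tau/\pi$.
\end{proof}

\begin{lemma}\label{lemma-models}
Let $p$ be $p^*$ conditioned on a subset of $\set{X}$ with positive probability, and let $c=\E_p\{y\}$. Then $p$ is splittable in each of the following cases:
\begin{itemize}
\item[i)] $p^*$ satisfies (M) and $\E_p\{|\mu-c|\}\geq\alpha$;
\item[ii)] $p^*$ satisfies (B) and $|c|\leq1-2\eta-\alpha$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $r=\mu-c$, let $p(\set{A})\geq1-\beta$, and let $i$ be odd. Since $\set{A}$ and $v$ depend only on $x$, the second condition in \eqref{splittable} is equivalent to
\begin{align}\label{bias}\E_p\{1_{\set{A}}(r\sign(v)-\beta)|v|^i\}\geq0.\end{align}

In case ii) take $v=u$. Then $r\sign(v)\geq1-2\eta-|c|\geq\alpha\geq\beta$ almost surely, and $\E_p\{1_{\set{A}}|v|\}\geq\gamma/2\geq\kappa$.

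In case i) we have $\E_p\{r\}=0$, so the positive and negative parts of $r$ both have mean at least $\alpha/2>\beta$. Thus $\sigma$ takes values above $c+\beta$ and below $c-\beta$. By continuity and monotonicity there are $t_-<t_+$ in $[-1,1]$ with $\sigma(t_\pm)=c\pm\beta$. Define
$$v=\frac12\left(u-\frac{t_-+t_+}{2}\right),\qquad l=\frac{t_+-t_-}{4}.$$
Then $|v|\leq1$, the coefficient vector of $v$ has norm at most $1$, and $l\geq\beta\gamma/2$ by the Lipschitz condition. By monotonicity, $r\sign(v)=|r|\geq\beta$ where $|v|\geq l$, and $|r|\leq\beta$ where $|v|<l$.

Let $\set{D}=\{|r|\geq\alpha/2\}$, on which $|v|\geq l$. Since $|r|\leq2$, we have $\alpha\leq\alpha/2+2p(\set{D})$. Hence $p(\set{D})\geq\alpha/4$ and $p(\set{A}\cap\set{D})\geq\alpha/8$. The integrand in \eqref{bias} is at least $(\alpha/4)l^i$ on $\set{A}\cap\set{D}$, at least $-2\beta l^i$ where $|v|<l$, and nonnegative elsewhere. Its expectation is therefore at least $l^i(\alpha^2/32-2\beta)=0$. Finally, $\E_p\{1_{\set{A}}|v|\}\geq l\alpha/8\geq\alpha\beta\gamma/16\geq\kappa$.
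\end{proof}

\subsection{Proof of Theorem~\ref{th1}}\label{proof-th1}

We use Proposition~\ref{prop-split}, whose proof in Appendix~\ref{proof-split} is independent of this one. Every partition has at most $K$ cells, and every stage creates at most $J=K(8\theta/\xi+1)$ pieces. Set
$$\tau_0=\frac{\lambda\xi}{24N},\qquad\tau=\min\left\{\frac{\alpha\tau_0}{8K},\frac{\alpha\zeta}{128J}\right\},$$
so that $8K\tau\leq\alpha$. All conditional expectations are estimated as in Lemma~\ref{lemma-ratio}. In the first step of the proof we check that the estimates are accurate enough, in the second we count the rounds, and in the third we bound the risk.

For the first step, a heavy cell has probability at least $\alpha/K-\tau\geq\alpha/(2K)$. Conditional expectations on it are thus estimated with error at most $8K\tau/\alpha\leq\tau_0$. This applies to $c$ and to the entries of $\V{Q}(\set{A})$ and $\E_p\{1_{\set{A}}yFF^\T\}$. We estimate only the entries on and above the diagonal, so that the estimates are symmetric. Since $\V{M}(\set{A})=\E_p\{1_{\set{A}}yFF^\T\}-c\V{Q}(\set{A})$, its entries are estimated with error at most $3\tau_0=\lambda\xi/(8N)$. Hence Proposition~\ref{prop-split} applies to every heavy cell.

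For the second step, given a partition $\set{P}$, let $c_{\set{P}}(x)$ be the true mean label of the cell of $x$, and let $W(\set{P})=\E_{p^*}\{c_{\set{P}}^2\}\in[0,1]$. If $\set{P}'$ refines $\set{P}$, then
$$W(\set{P}')-W(\set{P})=\E_{p^*}\{(c_{\set{P}'}-c_{\set{P}})^2\}.$$
Consider a stage that does not stop. Let $\set{P}$ be its initial partition, $\set{P}'$ the partition into pieces, and $\set{P}''$ the partition after merging. The active cells have total probability at least $\alpha-K\tau\geq\alpha/2$, so Proposition~\ref{prop-split}~i) gives
$$W(\set{P}')-W(\set{P})\geq\alpha\zeta/2.$$
Let $f'(x)$ be the estimated mean label of the piece of $x$, and let $f''(x)$ be the midpoint of the interval containing $f'(x)$. Then $|f'-f''|\leq1/K$. Summing Lemma~\ref{lemma-ratio} over the pieces gives $\E_{p^*}\{|c_{\set{P}'}-f'|\}\leq4J\tau$, and hence $\E_{p^*}\{(c_{\set{P}'}-f')^2\}\leq8J\tau$. Among the functions that are constant on the cells of $\set{P}''$, which include $f''$, the closest to $c_{\set{P}'}$ in mean square is $c_{\set{P}''}$. Therefore
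$$W(\set{P}')-W(\set{P}'')\leq\E_{p^*}\{(c_{\set{P}'}-f'')^2\}\leq16J\tau+\frac{2}{K^2}\leq\frac{\alpha\zeta}{4}.$$
So $W$ increases by at least $\alpha\zeta/4$ in each stage that does not stop, and there are at most $4/(\alpha\zeta)+1$ stages.

A stage takes at most $E(S+1)+2$ rounds because all cells share their rounds. By \eqref{param}, the total number of rounds is
$$O\left(\frac{ES}{\alpha\zeta}\right)=O\left(\frac{E^2}{\alpha\beta\xi^6}\right).$$
We have $1/\xi\leq13q\beta^{-2}\gamma^{-1/(2k)}$, and both $q$ and $E$ are $O(k\log D)$. This gives \eqref{rounds}. Each round has at most $2KN^2+2J$ components. This number and $1/\tau$ are $D^{O(k)}$, since that is true of $N$, $1/\lambda$, $1/\xi$, $E$, and $1/\beta$.

For the third step, let $\set{P}$ be the partition at which the technique stops. Call a cell \emph{settled} if it is heavy and not active. The cells that are not settled have total probability at most $2(\alpha+K\tau)\leq3\alpha$. By Proposition~\ref{prop-split}~ii), no settled cell is splittable. By Lemma~\ref{lemma-ratio}, $\E_{p^*}\{|c_{\set{P}}-f|\}\leq4K\tau\leq\alpha$.

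Under (M), Lemma~\ref{lemma-models} shows that the conditional mean of $|\mu-c_{\set{P}}|$ is less than $\alpha$ on each settled cell. On any other cell it is at most the conditional standard deviation of $\mu$, which is at most $1$. Hence $\E_{p^*}\{|\mu-f|\}\leq5\alpha$, and
$$R(h_1)-\RB=\E_{p^*}\{|\mu|1_{\{h_1\neq\sign\mu\}}\}\leq\E_{p^*}\{|\mu-f|\}\leq5\alpha.$$

Under (B), Lemma~\ref{lemma-models} shows that $|c_{\set{P}}|>1-2\eta-\alpha$ on each settled cell. Since $c_{\set{P}}h_1\geq|c_{\set{P}}|-2|c_{\set{P}}-f|$, we get
$$R(h_1)=\tfrac12\E_{p^*}\{1-c_{\set{P}}h_1\}\leq\tfrac12\E_{p^*}\{1-|c_{\set{P}}|\}+\alpha\leq\eta+\frac\alpha2+\frac{3\alpha}{2}+\alpha=\eta+3\alpha.$$

Finally, consider the generating function \eqref{table}. We have $p^*\in\set{U}_\Phi^{\V{a},\V{b}}$, so $R(h^{\V{a},\V{b}})\leq\RP$ for every $p^*$. For any $p\in\set{U}_\Phi^{\V{a},\V{b}}$, each component of $\E_p\{\Phi\}$ is within $2\tau$ of its value under $p^*$, and $1-\ell(h_1,p)$ is a sum of $|\set{Y}|$ components. Thus
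\begin{align}\label{last}\RP\leq\max_{p\in\set{U}_\Phi^{\V{a},\V{b}}}\ell(h_1,p)\leq R(h_1)+2|\set{Y}|\tau.\end{align}
Since $4\tau\leq\alpha$ and $6\alpha=\varepsilon$, both i) and ii) follow.

\subsection{Proof of Proposition~\ref{prop-split}}\label{proof-split}

We first establish bounds that hold throughout an epoch, and then prove the two claims. Let $\set{A}_0$ be the set at the start of the epoch and $\set{A}_s$ the set after step $s$. For a matrix $\V{X}$ write $[\V{X}]=\V{G}^{-1/2}\V{X}\V{G}^{-1/2}$.

The estimates have error at most $\lambda\xi/8$ in operator norm, so
\begin{align}\label{gram}\V{Q}(\set{A}_0)+\tfrac12\lambda\V{I}\preceq\V{G}\preceq\V{Q}(\set{A}_0)+\tfrac32\lambda\V{I}.\end{align}
Since $|y-c|\leq2$ and $\set{A}_s\subseteq\set{A}_0$, we have $-2\V{G}\preceq\V{M}(\set{A}_s)\preceq2\V{G}$. Together with $\V{G}\succeq\frac12\lambda\V{I}$, this gives
\begin{align}\label{errors}\big\|[\widehat{\V{M}}(\set{A}_s)-\V{M}(\set{A}_s)]\big\|\leq\xi/4,\qquad\big\|[\widehat{\V{M}}(\set{A}_s)]\big\|\leq3.\end{align}

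Let $\V{B}_s$ be $[\B{\Sigma}]$ after $s$ updates. The matrix used in step $s$ is $\V{Z}=[\V{B}_{s-1}^{q-1}]$. We claim that
\begin{align}\label{potential}\tr\V{B}_s^q\leq s\xi^2/18\leq1\end{align}
whenever the first $s\leq S$ steps return nothing. This is clear for $s=0$. If step $s$ returns nothing, then $\V{B}_s=\V{B}_{s-1}+\V{H}$ with $\V{H}=\frac{\xi}{36q}[\widehat{\V{M}}(\set{A}_s)]$, and
$$\|\V{H}\|\leq\frac{\xi}{12q},\qquad q\tr(\V{B}_{s-1}^{q-1}\V{H})=\frac{\xi}{36}\tr(\V{Z}\widehat{\V{M}}(\set{A}_s))\leq\frac{\xi^2}{36}.$$
By Lemma~\ref{lemma-trace} the trace increases by at most $\xi^2/36+\xi^2/36$, which proves \eqref{potential} by induction.

The polynomial in step $s$ satisfies $|g|\leq F^\T[\,|\V{B}_{s-1}|^{q-1}]F$. Since $[\V{Q}(\set{A}_0)]\preceq\V{I}$, Lemma~\ref{lemma-trace} gives
\begin{align}\label{l1}\E_p\{1_{\set{A}_0}|g|\}\leq\tr\big(|\V{B}_{s-1}|^{q-1}[\V{Q}(\set{A}_0)]\big)\leq2.\end{align}
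By Markov's inequality each step discards probability at most $2/\theta$. There are at most $SE$ steps in all, so $p(\set{A})\geq1-\beta$ during the whole algorithm.

For i), suppose that step $s$ returns $\bar g$. The bound on the number of values follows from $|\bar g|\leq\theta$. By \eqref{errors} and $\tr|\V{B}_{s-1}|^{q-1}\leq2$,
$$\E_p\{(y-c)1_{\set{A}_s}g\}=\tr(\V{Z}\V{M}(\set{A}_s))\geq\tr(\V{Z}\widehat{\V{M}}(\set{A}_s))-\xi/2>\xi/2.$$
Rounding changes the function by at most $\xi/4$, and $\E_p\{|y-c|\}\leq1$. Hence $\E_p\{(y-c)\bar g\}\geq\xi/4$. By \eqref{l1}, $\E_p\{\bar g^2\}\leq2\theta$. The Cauchy--Schwarz inequality then gives
$$\Var_p(\E_p\{y\mid\bar g\})\geq\frac{(\E_p\{(y-c)\bar g\})^2}{\E_p\{\bar g^2\}}\geq\frac{\xi^2}{32\theta}=\zeta.$$

For ii), let $v=\V{z}^\T(1,\Psi)$ satisfy \eqref{splittable}, and define
$$\omega_i(\set{A})=\E_p\{1_{\set{A}}|v|^i\},\qquad\Pi(\set{A})=\prod_{j=0}^{k-1}\omega_{2j+1}(\set{A}).$$
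Every set in the algorithm has probability at least $1-\beta$, so \eqref{splittable} and Lemma~\ref{lemma-moments} apply to all of them. In particular $\kappa^{k^2}\leq\Pi(\set{A})\leq1$.

Consider an epoch that returns nothing, and let $\overline{\V{M}}=\frac1S\sum_{s=1}^S\V{M}(\set{A}_s)$. By \eqref{potential} we have $\|\V{B}_S\|\leq1$. With \eqref{errors} this gives
\begin{align}\label{small}\big\|[\overline{\V{M}}]\big\|\leq\frac{36q}{\xi S}+\frac\xi4\leq3q\xi.\end{align}
For $0\leq j\leq k$ let $\V{z}_j=\V{z}^{\otimes j}\otimes(1,0,\ldots,0)^{\otimes(k-j)}$, so that $\V{z}_j^\T F=v^j$ and $\|\V{z}_j\|_2\leq1$. Lemma~\ref{lemma-moments} gives $\omega_{2j}(\set{A}_0)\geq\kappa^{2k}=2\lambda$, and so \eqref{gram} yields $\V{z}_j^\T\V{G}\V{z}_j\leq2\omega_{2j}(\set{A}_0)$. Using \eqref{splittable}, the inclusions $\set{A}_S\subseteq\set{A}_s$, and \eqref{small}, we obtain for $0\leq j<k$
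\begin{align*}\beta\,\omega_{2j+1}(\set{A}_S)&\leq\frac1S\sum_{s=1}^S\E_p\{1_{\set{A}_s}(y-c)v^{2j+1}\}=\V{z}_j^\T\overline{\V{M}}\V{z}_{j+1}\\
&\leq6q\xi\sqrt{\omega_{2j}(\set{A}_0)\,\omega_{2j+2}(\set{A}_0)}.\end{align*}
Multiplying these inequalities and applying Lemma~\ref{lemma-moments} gives
$$\Pi(\set{A}_S)\leq\left(\frac{6q\xi}{\beta}\right)^k\kappa^{-1/2}\,\Pi(\set{A}_0)\leq2^{-k}\,\Pi(\set{A}_0),$$
by the choice of $\xi$ in \eqref{param}. If all $E$ epochs returned nothing, the final set would satisfy $\Pi(\set{A})\leq2^{-kE}<\kappa^{k^2}$, which is a contradiction.

\subsection{Proof of Proposition~\ref{prop-multi}}\label{proof-multi}

Let $\varepsilon'=\varepsilon/|\set{Y}|^2$. Let $\tau'\leq 1$ be the tolerance of Theorem~\ref{th1} for accuracy $\varepsilon'$, and take $\tau=\varepsilon'\tau'/8$. One round estimates the probability of $y\in\{i,j\}$ for every pair. If the estimate is at least $\varepsilon'$, the probability is at least $\varepsilon'/2$, and Lemma~\ref{lemma-ratio} provides conditional expectations with error at most $\tau'$. We run the binary technique simultaneously for all such pairs. By the third step in Appendix~\ref{proof-th1}, this gives deterministic rules $h_{ij}$ with conditional excess risk at most $\varepsilon'$. Every other pair has probability at most $2\varepsilon'$, and for it we let $h_{ij}$ be constant.

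Write $p_i(x)=p^*(y=i\mid x)$ and $r_{ij}(x)=\max\{p_i(x),p_j(x)\}-p_{h_{ij}(x)}(x)$. The mean of $r_{ij}$ is the probability of the pair times the conditional excess risk of $h_{ij}$. It is therefore at most $2\varepsilon'$ for every pair.

Define $h_1(x)$ by scanning the labels in order, comparing the current winner with the next label by the corresponding rule $h_{ij}$. Each comparison increases the gap between the largest probability seen so far and that of the winner by at most $r_{ij}(x)$. No pair is compared twice, so
$$R(h_1)-\RB\leq\sum_{i<j}\E_{p^*}\{r_{ij}\}\leq|\set{Y}|(|\set{Y}|-1)\varepsilon'.$$
A last round with \eqref{table} gives the result by \eqref{last}, because $2|\set{Y}|\tau\leq|\set{Y}|\varepsilon'$.

\subsection{Proof of Theorem~\ref{th2}}\label{proof-th2}

Let $m$ bound the number of components in a round. We abort the technique if it exceeds $T$ rounds or meets a singular matrix $\V{G}$. Neither happens while all estimates are within tolerance. Given the earlier rounds, the generating function of a round is fixed and its examples are independent.

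For i), use batches of size $\lceil8\tau^{-2}\log(2mT/\delta)\rceil$. By Hoeffding's inequality, each average has error larger than $\tau/2$ with conditional probability at most $\delta/(mT)$. The union bound shows that all errors are at most $\tau/2$ with probability at least $1-\delta$, and then Theorem~\ref{th1} applies.

For ii), assign $\lceil18(\nu\tau)^{-2}\log(2mT/\delta)\rceil$ new users to each component $\varphi$ of each round. A user with example $(x,y)$ sends a random sign with mean $\nu\varphi(x,y)/3$. This message is $\nu$-private because $(1+\nu/3)/(1-\nu/3)\leq e^\nu$ for $\nu\leq1$. The estimate is $3/\nu$ times the average sign. By Hoeffding's inequality its error exceeds $\tau$ with conditional probability at most $\delta/(mT)$, and we conclude as before.

In both cases the stated value of $n$ suffices, since $T$, $m$, and $1/\tau$ are $D^{O(k)}$.

\subsection{Proof of Theorem~\ref{th3}}\label{proof-th3}

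We use the fact that iterated sums and products, comparisons, and quotients of integers, as well as powers and inverses of integer matrices, are computable in polylogarithmic time with polynomially many processors \cite{Coo}.

The parameters in \eqref{param} and $\tau$ are rational numbers with $O(k\log D)$ bits. Round each empirical average to the nearest multiple of $\tau$. The averages in Appendix~\ref{proof-th2} have error at most $\tau/2$, so the rounded ones remain within tolerance. All other operations are performed exactly. In a given cell and epoch, $\V{G}$ and $\B{\Sigma}$ are formed from the rounded averages and the estimated probability of the cell. Their entries therefore have a common denominator and $O(k\log D)$ bits. Hence $\V{Z}$ has polynomial bit length, and bit lengths do not accumulate from one epoch to the next.

For each training example, and for the feature to be classified, we store the index of its cell or piece and whether it belongs to the current set $\set{A}$. A round updates these records by evaluating and rounding a quadratic form, or by a table lookup. It then computes at most $m$ averages and at most $K$ matrices $\V{Z}$. Taking $C$ large enough that $n\geq\max\{m,N,K,T\}$, each round takes time $(\log(nb))^{O(1)}$ with $(nb)^{O(1)}$ processors.

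The final linear optimization problem has constant size. We include its constraints for both values of $h_1$, whether or not both are attained on $\set{X}$. This amounts to taking $h_1(x)$ as the feature, and it leaves \eqref{last} and the bound $R(h^{\V{a},\V{b}})\leq\RP$ unchanged.

\end{document}
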